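# Exact conditions for pseudoconvexity and pseudoconcavity of the optimal value function in parametric nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiacco and Kyparisis (1983) gave sufficient conditions for the optimal value $f^*(e)=\inf\{f(x,e)\mid x\in R(e)\}$ to inherit generalized convexity or concavity from $f$. We obtain necessary and sufficient conditions on $R$. The parameter ranges over an open convex set $S$, the feasible sets are nonempty, and $f$ is continuous on $E^n\times S$. In the statements on pseudoconvexity and pseudoconcavity, $f^*$ is assumed finite.

Pseudoconvexity is always inherited if and only if the closure of $R$ is a convex map with bounded values. If that map is convex and has an unbounded value, then every finite upper semicontinuous quasiconvex function is the optimal value of a real analytic pseudoconvex objective. Pseudoconcavity is inherited from all $C^1$ objectives if and only if the closed convex hulls of the feasible sets form a concave map and are sums of compact sets and one fixed closed convex cone. For all differentiable objectives, the compact sets must be polytopes. These results settle the two questions on attainment of the minimum raised by Fiacco and Kyparisis.

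## 1. Introduction

This paper concerns the problem

$$\min_x f(x,e)\quad\text{s.t.}\quad x\in R(e) \qquad\qquad P(e)$$

and its optimal value function $f^*(e)=\inf\{f(x,e)\mid x\in R(e)\}$. Throughout, $S\subset E^k$ ($k\ge1$) is a nonempty open convex set, $R(e)\subset E^n$ is nonempty for each $e\in S$, and $f:E^n\times S\to E^1$. Generalized convexity of $f$ is always meant jointly in $(x,e)$. The special problem with $R(e)=M$ for all $e$ is denoted by $P_1(e)$.

Fiacco and Kyparisis (1983), cited below as FK, proved three basic results. Quasiconvexity passes from $f$ to $f^*$ when $R$ is convex (their Proposition 3.1). Quasiconcavity passes when $R$ is concave (Proposition 4.1). Pseudoconvexity passes when $R$ is convex and all minima are attained (Proposition 5.2). They obtained no result on pseudoconcavity, and they left two questions open.

1. Can attainment be relaxed in the result on pseudoconvexity?
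2. Does pseudoconcavity pass to $f^*$ when $f$ is also quasiconcave, $R$ is concave or affine, and all minima are attained?

We replace these sufficient conditions by exact ones. Say that $R$ *preserves* a property for a class of objectives if $f^*$ has the property whenever $f$ belongs to the class and has it. For pseudoconvexity and pseudoconcavity, only objectives with finite $f^*$ are considered. Write $\hat R(e)=\operatorname{cl}\operatorname{conv}R(e)$, and call $R$ *weakly concave* if the support function of $R(e)$ is convex in $e$. The results are as follows.

| Property | Class of objectives | $R$ preserves it if and only if |
|---|---|---|
| quasiconvexity | continuous | $\operatorname{cl}R$ is convex |
| quasiconcavity | continuous | $R$ is weakly concave |
| pseudoconvexity | continuous, or real analytic | $\operatorname{cl}R$ is convex and has bounded values |
| pseudoconcavity | $C^1$, or $C^\infty$ | $R$ is weakly concave and $\hat R(e)=K(e)+C$, with $K(e)$ compact and $C$ a fixed closed convex cone |
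| pseudoconcavity | continuous, or differentiable | the same, with each $K(e)$ a polytope |

The first two rows are simple converses to results of FK and may be folklore. The main results are the last three rows (Propositions 4.2 and 5.3) and Proposition 4.1. The latter identifies all the finite optimal value functions of continuous pseudoconvex objectives over a convex map with unbounded values.

Question 1 has a negative answer for every such map, even for analytic objectives. It has a positive answer for polynomials that are pseudoconvex on the whole space (Proposition 4.4). Question 2 has a negative answer even for constant $R$ and $C^\infty$ objectives (Corollary 5.4).

The quasiconvex theory goes back to Luenberger (1968) and Oettli (1981). The journal version of FK is Kyparisis and Fiacco (1987); our comparisons and numbering refer to the report. Later work has treated near convexity of $f^*$ (Huy, Nam and Yen (2023), Long et al. (2025)), topological criteria for convexity of optimal values (Chandrasekaran et al. (2025)), and quasiconvexity of infima of translated functions (Flores-Bazán, García and Hadjisavvas (2021)). We know of no earlier characterization of the maps that preserve pseudoconvexity or pseudoconcavity.

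Sums of a compact convex set and a closed convex cone are the Motzkin decomposable sets of Goberna et al. (2010). The role of polytopes here is analogous to their role in the semicontinuity theorem of Gale, Klee and Rockafellar (1968). One step of Lemma 5.2 uses the construction of Azagra and Ferrera (2002).

## 2. Basic notions

For points $z_1,z_2$ and $\lambda\in[0,1]$, put $z_\lambda=(1-\lambda)z_1+\lambda z_2$. A function $\phi$ on a convex set is "quasiconvex" if $\phi(z_\lambda)\le\max\{\phi(z_1),\phi(z_2)\}$. It is "semistrictly quasiconvex" if $\phi(z_2)<\phi(z_1)$ implies $\phi(z_\lambda)<\phi(z_1)$ for $0<\lambda<1$.

Following Ortega and Rheinboldt (1970) and FK, a finite function $\phi$ is "pseudoconvex" if, whenever $\phi(z_2)<\phi(z_1)$, there is $\beta>0$ such that

$$\phi(z_\lambda)\le\phi(z_1)-\beta\lambda\qquad(0<\lambda<1).$$

The concave notions are obtained by changing the sign of $\phi$.

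We use the following standard facts (Mangasarian (1969), Ortega and Rheinboldt (1970), Crouzeix and Ferland (1982)).

- Pseudoconvex functions are semistrictly quasiconvex, and continuous semistrictly quasiconvex functions are quasiconvex.
- A differentiable $\phi$ on an open convex set is pseudoconvex if and only if $\nabla\phi(z_1)\cdot(z_2-z_1)\ge0$ implies $\phi(z_2)\ge\phi(z_1)$.
- A differentiable quasiconvex function without stationary points on an open convex set is pseudoconvex.

The map $R$ is "convex" if $(1-\lambda)R(e_1)+\lambda R(e_2)\subset R(e_\lambda)$ for all $e_1,e_2\in S$ and $0<\lambda<1$. It is "concave" if the reverse inclusion holds, and "affine" if both hold. Let

$$h(u,e)=\sup\{u\cdot x\mid x\in R(e)\}\in(-\infty,\infty].$$

Thus $R$ is weakly concave if $h(u,\cdot)$ is convex for every $u$. By separation, this is equivalent to

$$\hat R(e_\lambda)\subset\operatorname{cl}\big((1-\lambda)\hat R(e_1)+\lambda\hat R(e_2)\big).\tag{2.1}$$

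If $f$ is continuous, replacing $R$ by $\operatorname{cl}R$ does not change $f^*$. If $f$ is also quasiconcave, neither does replacing $R$ by $\hat R$ (FK, Remarks 3.5 and 3.7).

**Proposition 2.1** (FK, Propositions 3.1 and 5.2). *Let $R$ be convex. If $f$ is quasiconvex, so is $f^*$. If $f$ is pseudoconvex and every $P(e)$ has a solution, then $f^*$ is pseudoconvex.*

Finally, fix the function

$$\mu(r)=\int_0^r\exp(-1/\tau)\,d\tau\quad(r>0),\qquad \mu(r)=0\quad(r\le0).$$

It is $C^\infty$, convex, nondecreasing and 1-Lipschitz, and $0<\mu(r)\le r$ for $r>0$.

## 3. Quasiconvexity and quasiconcavity of the optimal value function

The second assertion in each of the next two propositions is needed later.

**Proposition 3.1.** *The map $R$ preserves quasiconvexity for continuous objectives if and only if $\operatorname{cl}R$ is convex. Moreover, $\operatorname{cl}R$ is convex as soon as, for every convex quadratic $f$ with finite $f^*$, the inequality $f^*(e_1)<f^*(e_2)$ implies $f^*(e_\lambda)\le f^*(e_2)$.*

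*Proof.* Sufficiency is Proposition 2.1 applied to $\operatorname{cl}R$. It remains to prove the second assertion.

Let $e_1\ne e_2$ and $x_i\in\operatorname{cl}R(e_i)$. Choose an affine function $s$ with $s(e_1)=0$ and $s(e_2)=1$. For $\delta>0$ put

$$f(x,e)=|x-x_1-s(e)(x_2-x_1)|^2+\delta s(e).$$

Then $f^*(e_1)=0<\delta=f^*(e_2)$, so $\operatorname{dist}(x_\lambda,R(e_\lambda))^2\le\delta$. Letting $\delta\to0$ gives $x_\lambda\in\operatorname{cl}R(e_\lambda)$.

To treat equal parameters, let $x,y\in\operatorname{cl}R(e)$ and $0<\lambda<1$. For a small $w\ne0$ choose $x'\in R(e+\lambda w)$ and $y'\in R(e-(1-\lambda)w)$. Three applications of the case already proved give

$$(1-\lambda)\big[(1-\theta)x+\theta x'\big]+\lambda\big[(1-\theta)y+\theta y'\big]\in\operatorname{cl}R(e)\qquad(0<\theta<1).$$

Now let $\theta\to0$. ∎

**Proposition 3.2.** *The map $R$ preserves quasiconcavity for continuous objectives if and only if it is weakly concave. Moreover, $R$ is weakly concave as soon as, for every $f(x,e)=\exp(v\cdot e-u\cdot x)$, the inequality $f^*(e_1)<f^*(e_2)$ implies $f^*(e_\lambda)\ge f^*(e_1)$.*

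*Proof.* Let $R$ be weakly concave, let $f$ be continuous and quasiconcave, and put $t=\min\{f^*(e_1),f^*(e_2)\}$. The set $\{f\ge t\}$ is convex and relatively closed, and it contains $\hat R(e_i)\times\{e_i\}$ for $i=1,2$. By (2.1) it contains $R(e_\lambda)\times\{e_\lambda\}$. This proves sufficiency.

The exponential objectives are pseudoconcave and have finite optimal values $f^*(e)=\exp(v\cdot e-h(u,e))$. Let $e_1\ne e_2$ and suppose that both $h(u,e_i)$ are finite. Given $\delta>0$, choose $v$ so that

$$v\cdot e_2-h(u,e_2)=v\cdot e_1-h(u,e_1)+\delta .$$

The assumed implication gives

$$h(u,e_\lambda)\le(1-\lambda)h(u,e_1)+\lambda h(u,e_2)+\lambda\delta .$$

Letting $\delta\to0$ proves the second assertion, and hence necessity. ∎

## 4. Pseudoconvexity of the optimal value function

We first show that, over unbounded feasible sets, pseudoconvexity of $f$ yields nothing beyond quasiconvexity and semicontinuity of $f^*$.

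**Proposition 4.1.** *Suppose that $\operatorname{cl}R$ is convex and that some $R(e)$ is unbounded. For a function $\phi:S\to E^1$ the following are equivalent.*

*(a) $\phi$ is upper semicontinuous and quasiconvex.*

*(b) $\phi=f^*$ for some continuous pseudoconvex $f$.*

*(c) $\phi=f^*$ for some real analytic pseudoconvex $f$ without stationary points.*

*Proof.* We may assume that $R=\operatorname{cl}R$. Clearly (c) implies (b).

Assume (b). Quasiconvexity follows from Proposition 2.1. Let $x_0\in R(e_0)$, and choose a feasible point over each vertex of a small cross-polytope centered at $e_0$. Every $e$ near $e_0$ is a convex combination of $e_0$ and these vertices, with the weight of $e_0$ tending to 1 as $e\to e_0$. The same combination of the feasible points lies in $R(e)$ and tends to $x_0$. Hence $\limsup_{e\to e_0}f^*(e)\le f(x_0,e_0)$. Taking the infimum over $x_0$ gives (a).

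Assume (a). We construct a real analytic pseudoconvex function $F$ on $E^1\times S$ such that

$$\partial F/\partial\xi<0,\qquad \lim_{\xi\to\infty}F(\xi,e)=\phi(e).\tag{4.1}$$

This suffices. Indeed, some $R(e_0)$ contains a ray with direction $d\ne0$. Each $e\in S$ equals $(1-\theta)e'+\theta e_0$ for some $e'\in S$ and $0<\theta<1$, so every $R(e)$ contains a ray with direction $d$. Then $f(x,e)=F(d\cdot x,e)$ satisfies (c).

*Step 1: an auxiliary domain.* Write $\tilde e=(e,1)$, and let $\Sigma$ be the unit sphere of $E^{k+1}$. Enumerate as $(a_j,q_j)$ all pairs consisting of a rational point $a\in S$ and a rational number $q>\phi(a)$. For $t\in E^1$ and $u\in\Sigma$ define

$$H(t,u)=\sum_j w_j\,\mu(t-q_j)\max\{u\cdot\tilde a_j,0\}.$$

The weights $w_j>0$ are chosen so that $w_j|\tilde a_j|\,|\mu^{(m)}(t-q_j)|\le2^{-j}$ for $m\le j$ and $|t|\le j$. Then $H$ is nonnegative and nondecreasing in $t$, and all its $t$-derivatives are jointly continuous. It is also Lipschitz in $u$, locally uniformly in $t$. Put

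$$D(t,\xi,e,u)=(\xi+t)H(t,u)-u\cdot\tilde e,$$

$$\Omega=\{(t,\xi,e)\in E^1\times E^1\times S\mid D>0\text{ for all }u\in\Sigma\}.$$

The set $\Omega$ is open. Taking $u=\tilde e/|\tilde e|$ shows that $\xi+t>0$ and $H(t,\cdot)\not\equiv0$ on $\Omega$. Hence a point of $\Omega$ remains in $\Omega$ when $t$ or $\xi$ is increased. We claim that

$$(t,\xi,e)\in\Omega\ \text{ for some }\xi\quad\Longleftrightarrow\quad\phi(e)<t.\tag{4.2}$$

The set $L=\{\phi<t\}$ is open and convex. If $e\notin L$, there is $v\ne0$ with $v\cdot(a-e)\le0$ for all $a\in L$. Let $u$ be the unit vector along $(v,-v\cdot e)$. Since $q_j<t$ implies $a_j\in L$, we get $H(t,u)=0=u\cdot\tilde e$. So $D=0$ at this $u$ for every $\xi$.

If $e\in L$, then $e$ is interior to a $k$-simplex whose vertices are points $a_j$ with $q_j<t$. The corresponding vectors $\tilde a_j$ form a basis, in which $\tilde e$ has positive coordinates. For each $u\in\Sigma$, therefore, either $H(t,u)>0$ or $u\cdot\tilde e<0$. The open sets $\{u\mid D>0\}$ increase with $\xi$ and cover $\Sigma$. By compactness one of them equals $\Sigma$. This proves (4.2).

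*Step 2: a smooth solution.* On $\Omega$ define the $C^\infty$ function

$$G(t,\xi,e)=\int_\Sigma D(t,\xi,e,u)^{-(k+1)}\,du-(\xi+t).$$

We have $G_t\le-1$ and $G_\xi\le-1$. The second derivative of $G$ in the variables $z=(\xi,e)$, in a direction $(\alpha,y)$, equals

$$(k+1)(k+2)\int_\Sigma D^{-(k+3)}\big(\alpha H(t,u)-u\cdot(y,0)\big)^2\,du.$$

If this vanishes, then $\alpha H(t,\cdot)$ is odd. Since $H(t,\cdot)$ is nonnegative and not identically zero, $\alpha=0$, and then $y=0$. Thus $G_{zz}$ is positive definite.

Fix $(\xi,e)$. By (4.2) and monotonicity, the set of $t$ with $(t,\xi,e)\in\Omega$ is a nonempty interval $(t_0,\infty)$ with $t_0\ge\phi(e)$. As $t\downarrow t_0$, the number $\delta=\min_uD$ tends to zero. By the Lipschitz property, $D\le2\delta$ on a spherical cap of measure at least a constant times $\delta^k$. The integral in $G$ is therefore at least a constant times $1/\delta$, and $G\to+\infty$. As $t\to\infty$, we have $G\to-\infty$.

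Hence $G(t,\xi,e)=0$ has a unique root $t=F_0(\xi,e)>\phi(e)$. The implicit function theorem shows that $F_0$ is $C^\infty$. Implicit differentiation gives $\partial F_0/\partial\xi=-G_\xi/G_t$, and $w^T\nabla^2F_0\,w=-w^TG_{zz}w/G_t$ when $\nabla F_0\cdot w=0$. Thus

$$\partial F_0/\partial\xi<0,\qquad w^T\nabla^2F_0\,w>0\ \text{ whenever }w\ne0\text{ and }\nabla F_0\cdot w=0.\tag{4.3}$$

If $t>\phi(e)$, then $(t,\xi,e)\in\Omega$ and $G(t,\xi,e)<0$ for all large $\xi$, so that $F_0(\xi,e)<t$. Hence $F_0$ satisfies (4.1).

*Step 3: analyticity.* We use the approximation theorem of Whitney (1934). Given a $C^2$ function on an open set and a positive continuous function $\varepsilon$, there is a real analytic function whose derivatives of order at most two differ from those of the given function by less than $\varepsilon$ at every point.

The conditions (4.3) are open conditions on the gradient and the Hessian. Also, $F_0-\phi$ is positive and lower semicontinuous. We can therefore choose $\varepsilon$ so small that the analytic approximation $F$ of $F_0$ satisfies (4.3) and $|F-F_0|<(F_0-\phi)/2$. Then $F$ satisfies (4.1).

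By (4.3), every stationary point of the restriction of $F$ to a line is a strict local minimum. The restriction thus has at most one stationary point, and it decreases before that point and increases after it. Consequently $\nabla F(z_1)\cdot(z_2-z_1)\ge0$ implies $F(z_2)\ge F(z_1)$, and $F$ is pseudoconvex. ∎

**Proposition 4.2.** *The following are equivalent.*

*(a) $\operatorname{cl}R$ is convex and every $R(e)$ is bounded.*

*(b) $R$ preserves pseudoconvexity for continuous objectives.*

*(c) $f^*$ is semistrictly quasiconvex whenever $f$ is real analytic and pseudoconvex and $f^*$ is finite.*

*Proof.* Under (a), a continuous objective attains its minimum over each $\operatorname{cl}R(e)$, so Proposition 2.1 gives (b). Clearly (b) implies (c).

Under (c), the map $\operatorname{cl}R$ is convex by Proposition 3.1. Let $s$ be an affine function that changes sign in $S$. Then $\phi=\min\{s,0\}$ is continuous and quasiconvex, but not semistrictly quasiconvex. If some $R(e)$ were unbounded, Proposition 4.1 would realize $\phi$ as an optimal value function, contrary to (c). ∎

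**Example 4.3.** Take $S=E^k$ and the linear right-hand-side constraints $R(e)=\{x\in E^k\mid x\ge e\}$. Let $\phi(e)=\psi(e^1)$, where $e^1$ is the first coordinate of $e$ and $\psi$ is strictly increasing and right continuous, with a jump at every rational number. By Proposition 4.1, $\phi$ is the optimal value function of a real analytic pseudoconvex objective without stationary points.

Polynomials behave differently. The invariance property used in the next proof is known for quasiconvex polynomials (see Bank and Mandel (1988)); we include the short argument.

**Proposition 4.4.** *Let $R$ be convex, and let $f$ be a polynomial that is pseudoconvex on $E^n\times E^k$. If $f^*$ is finite, then it is pseudoconvex, whether or not the minima are attained.*

*Proof.* Suppose that $f$ is bounded on a ray. Then it is constant on the line containing the ray. Every sufficiently high sublevel set is closed and convex and contains this line, so $f$ is bounded above on each parallel line. A quasiconvex polynomial of one variable that is bounded above is constant. Hence $f$ is constant on every parallel line.

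Let $\Lambda$ be the subspace of all $d\in E^n$ such that $f$ is invariant under translation along $(d,0)$. Let $\pi$ be the orthogonal projection onto $\Lambda^\perp$. The map $R'(e)=\operatorname{cl}\pi(R(e))$ is convex and has the same optimal value function as $R$. By the first paragraph, the nonempty closed convex set

$$\{x\in R'(e)\mid f(x,e)\le f^*(e)+1\}$$

contains no ray, so it is compact. The minima over $R'$ are therefore attained, and Proposition 2.1 applies. ∎

## 5. Pseudoconcavity of the optimal value function

We begin with sufficient conditions. They involve no attainment assumption.

**Proposition 5.1.** *Let $R$ be weakly concave. Suppose that $\hat R(e)=K(e)+C$ for all $e\in S$, where $K(e)$ is compact and $C$ is a closed convex cone independent of $e$. Let $f$ be continuous and pseudoconcave, with $f^*$ finite. If $f$ is $C^1$, or if every $K(e)$ is a polytope, then $f^*$ is pseudoconcave.*

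*Proof.* We may take the sets $K(e)$ convex. Let $c_1=f^*(e_1)<c_2=f^*(e_2)$, and put $K_i=K(e_i)$.

Fix $y\in K_2$ and $d\in C$. Quasiconcavity gives

$$f\big((1-\theta)(x,e)+\theta(y+d/\theta,e_2)\big)\ge\min\{f(x,e),c_2\}\qquad(0<\theta<1).$$

Letting $\theta\to0$ yields $f(x+d,e)\ge\min\{f(x,e),c_2\}$.

The set $(1-\lambda)K_1+\lambda K_2+C$ is closed, so it contains $R(e_\lambda)$ by (2.1). For $p=(x_1,x_2)\in K_1\times K_2$ put $\psi_p(\lambda)=f(x_\lambda,e_\lambda)$. Then

$$f^*(e_\lambda)\ge\min\Big\{c_2,\ \min_p\psi_p(\lambda)\Big\}.$$

It suffices to find one $\beta>0$ such that

$$\psi_p(\lambda)\ge c_1+\beta\lambda\qquad(0\le\lambda\le1)\tag{5.1}$$

for all $p$.

For each single $p$ there is such a $\beta$. Indeed, $\psi_p(0)\ge c_1$ and $\psi_p(1)\ge c_2$. If $\psi_p(0)=c_1$, use pseudoconcavity. Otherwise use $\psi_p\ge\min\{\psi_p(0),c_2\}>c_1$.

If $K_1$ and $K_2$ are polytopes, the quasiconcave function $p\mapsto\psi_p(\lambda)$ attains its minimum at a pair of vertices. There are finitely many such pairs, so a common $\beta$ exists.

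Now let $f$ be $C^1$, and suppose that there is no common $\beta$. Then $\psi_{p_j}(\lambda_j)<c_1+\lambda_j/j$ for some $p_j$ and $\lambda_j\in(0,1]$. We may assume that $p_j\to p$ and $\lambda_j\to\bar\lambda$, so that $\psi_p(\bar\lambda)\le c_1$. Inequality (5.1) for this $p$ forces $\bar\lambda=0$, $\psi_p(0)=c_1$ and $\psi_p'(0)>0$. On the other hand,

$$\frac{\psi_{p_j}(\lambda_j)-\psi_{p_j}(0)}{\lambda_j}<\frac1j .$$

The mean value theorem and the continuity of $\nabla f$ give $\psi_p'(0)\le0$, a contradiction. ∎

For the converse we build an objective that increases more and more slowly near a sequence of exposed points.

**Lemma 5.2.** *Let $R$ be weakly concave, and suppose that the cone $B=\{u\mid h(u,e)<\infty\}$ does not depend on $e$. Suppose that $M=\hat R(e_1)$ has infinitely many exposed points for some $e_1\in S$.*

*Then there is a differentiable pseudoconcave $f$ for which $f^*$ is finite and not pseudoconcave. If the set of exposed points is unbounded, $f$ can be taken $C^\infty$. In either case, if $R(e)=M$ for all $e$, then all minima are attained.*

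*Proof.* Fix $e_2\in S$ with $e_2\ne e_1$, and an affine function $s$ with $s(e_1)=0$ and $s(e_2)=1$. Let $S_1\subset S_2\subset\cdots$ be compact sets with union $S$ and $e_2\in S_1$. For $u\in B$ the function $h(u,\cdot)$ is finite and convex on $S$, hence continuous. Therefore

$$\Delta_j(u)=\max_{e\in S_j}|h(u,e)-h(u,e_1)|$$

is finite.

*Step 1: a smooth convex function vanishing exactly on $M$.* Choose countably many $v_i\in B$, $i\ge1$, such that $M=\{x\mid v_i\cdot x\le h(v_i,e_1)\text{ for all }i\}$. As in Azagra and Ferrera (2002), put

$$g(x)=\sum_i\alpha_i\,\mu\big(v_i\cdot x-h(v_i,e_1)\big).$$

Take $\alpha_i>0$ so small that the series and all its derivatives converge locally uniformly, and that $\alpha_i\Delta_i(v_i)\le2^{-i-1}$. Then $g$ is nonnegative, convex and $C^\infty$, and its zero set is $M$. It is bounded on each $\hat R(e)$, and $g\le1/2$ on $\hat R(e_2)$.

*Step 2: disjoint regions around exposed points.* Select exposed points $x_j$ of $M$, $j\ge1$, and radii $r_j$ as follows.

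- If the exposed points are unbounded, take $|x_{j+1}|\ge|x_j|+3$ and $r_j=1$.
- Otherwise take $x_j\to x_\infty$ with $0<|x_{j+1}-x_\infty|\le|x_j-x_\infty|/4$, and put $r_j=|x_j-x_\infty|/2$.

In both cases the open balls $U_j$ with center $x_j$ and radius $r_j$ are disjoint. Let $u_j\in B$ be a unit vector exposing $x_j$, and put $A_j(x)=u_j\cdot(x-x_j)$. Thus $A_j<0$ on $M\setminus\{x_j\}$.

The closed convex sets

$$W_j(\varepsilon)=\{x\mid g(x)\le\varepsilon^2+\varepsilon A_j(x)\}$$

contain $x_j$. Since $g\ge0$, they decrease as $\varepsilon\downarrow0$, and their intersection is $\{x_j\}$. For small $\varepsilon$ they miss the compact boundary of $U_j$, and hence lie in $U_j$. Choose $\varepsilon_j>0$ so that

$$W_j(\varepsilon_j)\subset U_j,\qquad \varepsilon_j\le\min\{r_j,\,1/(2j)\},\qquad \varepsilon_j\Delta_j(u_j)\le1/2 .$$

Next, by continuity of $h(u_j,\cdot)$, choose $\lambda_j\in(0,1)$ so small that

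$$\lambda_j<\mu(\varepsilon_j^2/2),\qquad h(u_j,e_{\lambda_j})>h(u_j,e_1)-\varepsilon_j/2.\tag{5.2}$$

Put $t_j=\lambda_j/j$.

*Step 3: the objective.* Let $\eta$ be a nondecreasing $C^\infty$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

$$b_j(t,x)=\mu\big(\varepsilon_j^2\,\eta(t/t_j)+\varepsilon_jA_j(x)-g(x)\big),$$

$$\gamma(t,x)=t+g(x)+\sum_jb_j(t,x).$$

The functions $b_j$ are nonnegative and vanish for $x\notin U_j$. Hence $\gamma=t+\sup_j(g+b_j)$. The function $(p,a)\mapsto p+\mu(a-p)$ is convex, nondecreasing in both arguments, and at most $\max\{p,a\}$. It follows that $\gamma(t,\cdot)$ is convex and that

$$\gamma(t,x)\le t+\max\Big\{g(x),\ \sup_j\big(\varepsilon_j^2+\varepsilon_jA_j(x)\big)\Big\}.\tag{5.3}$$

For fixed $x$, the function $\gamma(\cdot,x)$ is smooth and $\gamma_t\ge1$. Let $f(x,e)$ be the unique $t$ with $\gamma(t,x)=s(e)$. Then

$$f(x,e)\ge t\quad\Longleftrightarrow\quad\gamma(t,x)\le s(e),\tag{5.4}$$

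so $f$ is quasiconcave.

Wherever the family $\{U_j\}$ is locally finite, the implicit function theorem shows that $f$ is $C^\infty$, with $\nabla_ef=\nabla s/\gamma_t\ne0$. In the unbounded case this covers all points.

In the bounded case only $x=x_\infty$ remains. For $x\in U_j$ we have

$$b_j(t,x)\le\varepsilon_j(\varepsilon_j+r_j)\le r_j/j\le|x-x_\infty|/j .$$

Hence $f(x,e)=s(e)-g(x)+o(|x-x_\infty|)$, uniformly in $e$. So $f$ is differentiable at $(x_\infty,e)$ as well, with $\nabla_ef=\nabla s\ne0$. In both cases $f$ is differentiable and quasiconcave and has no stationary point. It is therefore pseudoconcave.

*Step 4: the optimal values.* We may compute $f^*$ over $\hat R$. By the choice of $\alpha_i$ and $\varepsilon_j$, the maximum in (5.3) is bounded above on each $\hat R(e)$. Thus $f^*$ is finite, by (5.4).

On $M$ we have $\gamma(0,x)=0$, so $f^*(e_1)=0$. On $\hat R(e_2)$ the maximum in (5.3) is at most $3/4$, so $f^*(e_2)\ge1/4$.

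By (5.2) there is $x\in R(e_{\lambda_j})$ with $A_j(x)>-\varepsilon_j/2$. Since $g(x)\ge0$ and $p+\mu(a-p)$ is nondecreasing in $p$,

$$\gamma(t_j,x)\ge\mu\big(\varepsilon_j^2+\varepsilon_jA_j(x)\big)\ge\mu(\varepsilon_j^2/2)>\lambda_j=s(e_{\lambda_j}).$$

Therefore $f^*(e_{\lambda_j})<\lambda_j/j$ for all $j$. No $\beta>0$ satisfies $f^*(e_\lambda)\ge\beta\lambda$ for all $\lambda\in(0,1)$, so $f^*$ is not pseudoconcave.

Finally, suppose that $R(e)=M$ for all $e$. On $M$ we have $g=0$ and $A_j\le0=A_j(x_j)$. Hence

$$\max_{x\in M}\gamma(t,x)=\Gamma(t):=t+\max_j\mu\big(\varepsilon_j^2\,\eta(t/t_j)\big),$$

and the maximum is attained at some $x_j$, because $\varepsilon_j\to0$. The function $\Gamma$ is a continuous increasing bijection of $E^1$. For $t=\Gamma^{-1}(s(e))$, relation (5.4) gives $f(\cdot,e)\ge t$ on $M$, with equality at the maximizing $x_j$. ∎

**Proposition 5.3.** *The following are equivalent.*

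*(a) $R$ preserves pseudoconcavity for $C^1$ objectives.*

*(b) $R$ preserves pseudoconcavity for $C^\infty$ objectives.*

*(c) $R$ is weakly concave, and there is a closed convex cone $C$ such that each $\hat R(e)$ equals $K(e)+C$ for some compact set $K(e)$.*

*The following are also equivalent.*

*(a′) $R$ preserves pseudoconcavity for continuous objectives.*

*(b′) $R$ preserves pseudoconcavity for differentiable objectives.*

*(c′) Condition (c) holds with each $K(e)$ a polytope.*

*Proof.* Proposition 5.1 gives (c)⇒(a) and (c′)⇒(a′). The implications (a)⇒(b) and (a′)⇒(b′)⇒(b) are immediate.

Assume (b). By Proposition 3.2, $R$ is weakly concave. We show that the cone $B=\{u\mid h(u,e)<\infty\}$ does not depend on $e$. Suppose that $h(u,e)=\infty$ and $h(u,e_2)<\infty$. Since $S$ is open, $e$ lies strictly between $e_2$ and some $e_1\in S$. Convexity of $h(u,\cdot)$ gives $h(u,e_1)=\infty$. For $f=\exp(-u\cdot x)$ we then have

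$$f^*(e_1)=f^*(e)=0<f^*(e_2),$$

which contradicts (b).

The recession cone of $\hat R(e)$ is the polar $C$ of $B$ (Rockafellar (1970), Corollary 14.2.1), so it too is independent of $e$. Let $\Lambda=C\cap(-C)$, and let $\pi$ be the orthogonal projection onto $\Lambda^\perp$. The set $M(e)=\pi(\hat R(e))=\hat R(e)\cap\Lambda^\perp$ is closed and convex and contains no line.

Such a set is the sum of its recession cone and the convex hull of its extreme points. Its exposed points are dense among its extreme points (Rockafellar (1970), Theorems 18.5 and 18.6). In particular,

$$\hat R(e)=\operatorname{conv}\big(\operatorname{ext}M(e)\big)+C.\tag{5.5}$$

The map $M(\cdot)$, with values in $\Lambda^\perp$, is weakly concave, and its support function is finite exactly on $B\subset\Lambda^\perp$. If $f$ is an objective for $M(\cdot)$, then $f(\pi x,e)$ is an objective for $R$. When $f$ is continuous and pseudoconcave, so is the new objective, with the same smoothness and the same optimal values.

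If some $\operatorname{ext}M(e)$ were unbounded, the exposed points of $M(e)$ would be unbounded, and Lemma 5.2 would contradict (b). Hence (5.5) gives (c), with $K(e)=\operatorname{cl}\operatorname{conv}\operatorname{ext}M(e)$.

If some $\operatorname{ext}M(e)$ were infinite, $M(e)$ would have infinitely many exposed points, and Lemma 5.2 would contradict (b′). Hence (b′) implies (c′). ∎

For $P_1(e)$, assuming attainment does not change the answer.

**Corollary 5.4.** *In problem $P_1(e)$, let $M$ be nonempty, closed and convex. Consider only pseudoconcave objectives for which all minima are attained.*

*The function $f^*$ is pseudoconcave for all such $C^\infty$ objectives if and only if $M$ is the sum of a compact set and a closed convex cone. It is pseudoconcave for all such differentiable objectives if and only if $M$ is the sum of a polytope and a closed convex cone.*

*Proof.* A constant convex-valued map is affine, and its cone $B$ is constant. Sufficiency is Proposition 5.1. For necessity, use the last three paragraphs of the preceding proof together with the attainment assertion of Lemma 5.2. ∎

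Thus Question 2 has a negative answer already for $n=2$ and $k=1$. There is a $C^\infty$ counterexample when $M$ is the epigraph of a parabola. When $M$ is a closed disc there is a differentiable counterexample, but no $C^1$ one.

**Corollary 5.5.** *Let $R(e)=\{x\mid Ax\ge b+Qe\}$, where $A$ and $Q$ are fixed matrices, and let $R(e)$ be nonempty on $S$. For continuous objectives, $R$ preserves pseudoconvexity if and only if $Ax\ge0$ has only the zero solution. It preserves pseudoconcavity if and only if it is concave on $S$.*

*Proof.* The map $R$ is convex, and each value is the sum of a polytope and the cone $\{x\mid Ax\ge0\}$. Sums of polyhedra are closed, so by (2.1) weak concavity is the same as concavity. Apply Propositions 4.2 and 5.3. ∎

**Remark 5.6.** Example 4.15 of FK has a concave $R$, attained minima and a discontinuous semistrictly quasiconcave $f$, while $f^*$ is not semistrictly quasiconcave. FK ask for a similar example with continuous $f$. With attained minima there is none.

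To see this, let $f^*(e_1)<f^*(e_2)$ and $0<\lambda<1$. Write a solution of $P(e_\lambda)$ as $x_\lambda$ with $x_i\in R(e_i)$. Then $f(x_2,e_2)>f^*(e_1)$. If $f(x_1,e_1)=f^*(e_1)$, semistrict quasiconcavity gives $f^*(e_\lambda)>f^*(e_1)$. If $f(x_1,e_1)>f^*(e_1)$, the same inequality follows from quasiconcavity, which holds because $f$ is continuous.

## 6. Concluding remarks

Section 3 shows that, for continuous objectives and up to closures and convex hulls, the hypotheses of FK on $R$ are necessary for the transfer of quasiconvexity and quasiconcavity.

Section 4 gives a dichotomy for convex maps and continuous objectives. Bounded values guarantee the transfer of pseudoconvexity (Proposition 4.2). With one unbounded value, every finite upper semicontinuous quasiconvex function occurs as the optimal value function of an analytic pseudoconvex objective (Proposition 4.1). Globally pseudoconvex polynomials are an exception (Proposition 4.4).

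Section 5 supplies the pseudoconcave counterpart that was missing in FK. The deciding conditions are weak concavity, a common recession cone, and a restriction on the extreme points of $\hat R(e)$ modulo its lineality space. These points must form a bounded set for $C^1$ objectives, and a finite set for differentiable or continuous objectives (Proposition 5.3).

The necessity proofs use an open parameter set and objectives that depend on $e$. We have not characterized the preserving maps when $S$ contains boundary points, or when $f$ is required to be independent of $e$.
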